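# Complete Absorption in $\mathcal{ALC}$ Has No Computable Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absorption rewrites a terminology into an equivalent one whose axioms can be unfolded lazily. It is called complete if no general axiom is left over. We ask how large a complete absorption must be if it is to be correct in the sense of Horrocks and Tobies. For $\mathcal{ALC}$, the size of the smallest one, when one exists, is not bounded by any computable function, nor by any function computable with an oracle for the halting problem. This holds with a single role, and for terminologies consisting of inclusions $A\sqsubseteq D$ and one fixed general axiom. If correctness is required only for finite witnesses, the same lower bound holds, and we match it up to a computable change of argument. The lower bound uses cyclic witnesses, the absence of inverse roles, and the requirement of logical equivalence. All three are needed: whenever a complete correct absorption exists, exponential size suffices for tree witnesses, quadratic size suffices with inverse roles, and linear size suffices with one auxiliary concept name.

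## 1 MOTIVATION

A Description Logic (DL) reasoner can handle an axiom $A\sqsubseteq D$ cheaply by adding $D$ only to those nodes at which $A$ has been asserted. A general axiom has to be added to every node. *Absorption* tries to turn axioms of the second kind into axioms of the first.

Horrocks and Tobies [HT00] defined what it means for an absorption to be correct, independently of any particular algorithm. They proved correctness for acyclic definitions, for stratified definitions, and for inclusions $A\sqsubseteq D$ on names that are not otherwise defined. They closed by observing that more could be absorbed, for instance by using axioms $\neg A\sqsubseteq D$, and by asking for a notion of best absorption and an algorithm that finds it. Stronger procedures have since been developed [TH04, HW06, ZH06, SGL14], several of which enlarge the framework with new kinds of trigger or with auxiliary names.

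This paper is about the limits of the original framework. Suppose that the general axioms of a terminology *can* all be absorbed. How large does the result have to be?

Related rewriting problems for $\mathcal{ALC}$ have elementary answers. Explicit definitions have at most doubly exponential size [CFS13], and uniform interpolants at most triply exponential size [LW11]. We know of no earlier lower bound for absorptions. It turns out that they behave quite differently.

From a counter machine $M$ that can emit signals we construct a terminology $\mathcal T_M$ of linear size. The results of [HT00] absorb all of it except for one axiom, which does not depend on $M$. We prove that this last axiom can be absorbed exactly when $M$ emits finitely many signals, and that the quantifier depth needed is the number of signals, up to an additive constant (Theorem 4.1). As $M$ need not halt, the resulting growth escapes even the functions computable from the halting problem. For finite witnesses it is also the worst that can happen (Theorem 4.7).

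Section 5 shows that the blow-up disappears with inverse roles, on tree witnesses, or with an auxiliary name. The last of these escapes has a price: unless the absorption is still of non-computable size, it must spread indefinitely along a path on which the terminology imposes no constraint.

Several ideas come from earlier work. Non-recursive trade-offs between descriptions go back to Meyer and Fischer [MF71], and simulating counter machines in frames is a standard method in modal logic [CZ97]. Our signalling machines are a variant of the beeping busy beavers of [Aar20]. Concept names are used to expose defects of a frame in the undecidability proofs for model-conservative extensions [LWW07, KLWW13]. Undecidability of that kind says nothing about size, however: with inverse roles, the existence of a complete absorption is a model-conservativity problem, and yet the absorption is small. Our main technical task is to prove that the huge absorptions exist. This requires exposing all faulty simulations in a frame simultaneously, using two concept names and leaving the nodes already labelled untouched.

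## 2 PRELIMINARIES

Unless stated otherwise, concepts are $\mathcal{ALC}$ concepts, with $\forall r.C$ read as $\neg\exists r.\neg C$. A TBox $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$; an equation counts as two inclusions. We write $C_{\mathcal T}$ for the conjunction of the corresponding concepts $C\to D$. The *size* $\|\mathcal T\|$ is the number of symbols in $\mathcal T$. The *depth* of a concept or TBox is the maximal nesting of quantifiers in it. A *literal* is a concept name or a negated concept name.

A *frame* is a non-empty domain together with an interpretation of the roles. We recall the definitions of [HT00] for the case in which the general part of the absorption is empty.

**Definition 2.1 (Witness).** Let each point of a frame be labelled with a set of concepts, not all labels being empty. An interpretation on the frame *stems* from the labelling if each point satisfies the literals in its label. The labelled frame is a *witness* if some interpretation stems from it and, in every such interpretation, each point satisfies all concepts in its label.

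**Definition 2.2 (Complete Absorption).** A TBox $\mathcal U$ is *unfoldable* if all its left-hand sides are literals. A witness is *unfolded* if, for each $\ell\sqsubseteq D\in\mathcal U$, every label containing $\ell$ contains $D$. A *complete absorption* of $\mathcal T$ is an unfoldable TBox with the same models as $\mathcal T$. It is *correct* if some model of $\mathcal T$ stems from each unfolded witness. It is *finitely correct*, or *correct on trees*, if this holds for the witnesses whose frame is finite, or a tree, respectively.

The right-hand sides of an absorption are arbitrary, so our lower bounds apply to every way of computing one.

It is convenient to keep only the literals of a witness. A *partial valuation* $v$ on a frame assigns to each point $x$ a set $v(x)$ of literals without a complementary pair. A *completion* of $v$ is an interpretation on the frame in which these literals hold. We say that $v$ *forces* $C$ at $x$ if $x$ satisfies $C$ in every completion.

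**Definition 2.3 (Stability).** A partial valuation $v$ is *$\mathcal U$-stable* if it forces $D$ at $x$ whenever $\ell\in v(x)$ and $\ell\sqsubseteq D\in\mathcal U$.

**Lemma 2.4.** *A complete absorption $\mathcal U$ of $\mathcal T$ is correct iff every $\mathcal U$-stable partial valuation has a completion that is a model of $\mathcal T$. The same holds relative to any class of frames.*

*Proof.* The literals of an unfolded witness form a stable partial valuation, whose completions are the interpretations stemming from the witness. Conversely, given a stable $v$, label each point with all concepts forced there. A literal is forced at $x$ only if it belongs to $v(x)$. Hence this is an unfolded witness, and the interpretations stemming from it are the completions of $v$. ∎

Given $\mathcal T$ and $v$, a point $x$ is *marked* if $v(x)$ contains a literal whose name occurs in $\mathcal T$. At an unmarked point, a completion may interpret the names of $\mathcal T$ freely.

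## 3 A FAMILY OF TERMINOLOGIES

**Definition 3.1 (Machine).** A *machine* $M$ has two counters and finitely many states. Each state carries one instruction of one of the following kinds:

- increment counter $i$ and go to $q'$;
- if counter $i$ is zero go to $q'$, otherwise decrement it and go to $q''$;
- *beep* and go to $q'$.

The machine starts in state $q_0$ with both counters zero and runs forever. The instruction of $q_0$ is not an increment. After $t$ steps, its state is $q(t)$, its counters are $c_1(t),c_2(t)$, and it has beeped $\beta(t)$ times. We put $b(M)=\sup_t\beta(t)\in\mathbb N\cup\{\infty\}$.

The condition on $q_0$ ensures that $c_i(t+1)\le t$ for all $t$.

To simulate a machine we must compare the end points of role paths. For a word $\pi$ of role names, let $\pi(x)$ be the set of end points of $\pi$-paths from $x$. Define
$$\langle\varepsilon\rangle C=C,\qquad \langle r\pi\rangle C=\exists r.\top\sqcap\forall r.\langle\pi\rangle C .$$
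We call $\pi$ *total* at $x$ if $x$ satisfies $\langle\pi\rangle\top$. This depends only on the frame, and implies $\pi(x)\neq\emptyset$. A point $x$ satisfies $\langle\pi\rangle C$ iff $\pi$ is total at $x$ and all of $\pi(x)$ satisfies $C$.

**Definition 3.2 (Test).** A *test* is a pair $(\pi,\rho)$ of role words. It *holds* at $x$ if both words are total at $x$ and $\pi(x)\cup\rho(x)$ is a singleton. Fix concept names $K_1,K_2$, and call the four conjunctions $(\neg)K_1\sqcap(\neg)K_2$ *colours*. Put
$$\mathsf{Eq}(\pi,\rho)=\bigsqcup_{\kappa\text{ a colour}}\big(\langle\pi\rangle\kappa\sqcap\langle\rho\rangle\kappa\big).$$

**Lemma 3.3.** *If $(\pi,\rho)$ holds at $x$, then $\mathsf{Eq}(\pi,\rho)$ is true at $x$ under every colouring. If it fails at $x$ and $a\in\rho(x)$, then either $\mathsf{Eq}(\pi,\rho)$ is false at $x$ under every colouring, or there is $a'\ne a$ such that it is false whenever $a$ and $a'$ have different colours.*

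*Proof.* The concept is true at $x$ iff both words are total and $\pi(x)\cup\rho(x)$ has only one colour. If the test fails although both words are total, take for $a'$ another element of this union. ∎

We use five roles. The role $N$ leads from one configuration to the next, and $R$ leads back. The roles $S_1,S_2$ store the counters: the value $c$ is a pointer to the $c$-th configuration. The role $P$ points into a second $R$-path, which also ends at the initial configuration. At each beep this pointer moves one step further from the end.

Each instruction gives one *transition* $\delta$ from its state to the next state, except that a conditional gives two. A transition has a guard $\gamma$ and words $\pi_1,\pi_2,\lambda$. By default $\gamma=\top$, $\pi_j=S_j$ and $\lambda=NP$. The exceptions are as follows.

| Transition | Exceptions |
|---|---|
| increment counter $i$ | $\pi_i=S_iN$ |
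| counter $i$ is zero | $\gamma=\forall S_i.\forall R.\bot$ |
| decrement counter $i$ | $\gamma=\exists S_i.\exists R.\top$, $\ \pi_i=S_iR$ |
| beep | $\lambda=NPR$ |

The *tests of $\delta$* are
$$(NR,\varepsilon),\qquad(NS_1,\pi_1),\qquad(NS_2,\pi_2),\qquad(\lambda,P).$$
Let $\mathsf{Step}_\delta$ be the conjunction of $\gamma$ and the $\mathsf{Eq}$-concepts of these tests. The *initial tests* are $(S_1,\varepsilon)$, $(S_2,\varepsilon)$ and $(P,\varepsilon)$. Let $\mathsf{Init}$ be the conjunction of $\forall R.\bot$ and their $\mathsf{Eq}$-concepts.

**Definition 3.4 (The TBox $\mathcal T_M$).** Take a concept name $A$ and a concept name $Q_q$ for each state $q$. The axioms of $\mathcal T_M$ are
$$
\begin{aligned}
\mathsf{Init}&\sqsubseteq Q_{q_0}, &&&&(1)\\
Q_q&\sqsubseteq \mathsf{Step}_\delta\to\exists N.Q_{q'} &&\text{for each transition $\delta$ from $q$ to $q'$,}&&(2)\\
Q_q&\sqsubseteq\forall P.\neg A&&\text{for each state $q$.}&&(3)
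\end{aligned}
$$

This TBox has depth at most 3 and size linear in the number of states. By Lemma 3.5 of [HT00], it is correct to unfold (2) and (3) lazily while keeping (1) as a general axiom. Axiom (1) is the same for all machines. It can also be written $\neg Q_{q_0}\sqsubseteq\neg\mathsf{Init}$, so $\mathcal T_M$ has an obvious complete absorption. The difficulty is to find a correct one.

## 4 THE SIZE OF COMPLETE ABSORPTIONS

**Theorem 4.1.** *Let $M$ be a machine with $n$ states, and let $b=b(M)$.*

1. *Every finitely correct complete absorption of $\mathcal T_M$ has depth greater than $b$. In particular, there is none if $b=\infty$.*
2. *If $b<\infty$, then $\mathcal T_M$ has a correct complete absorption of depth at most $b+3$ and size $O(n(n+b))$.*

For the first part, the idea is that $A$ is forbidden at the far end of the second $R$-path, but nothing near that point reveals this. We use two kinds of frame. In both, roles that are not mentioned are empty.

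The *ray* has domain $\mathbb N$ and $R$-edges from $i$ to $i+1$. Every interpretation on the ray is a model of $\mathcal T_M$, because $\mathsf{Init}$ and all $\mathsf{Step}_\delta$ are false everywhere and $P$ is empty.

For a natural number $m\le b$, choose $t$ with $\beta(t)=m$. The frame $F_m$ has points $x_0,\dots,x_t$ and $y_1,\dots,y_m$, and we write $y_0=x_0$. Its edges are
$$
\begin{aligned}
&x_s\xrightarrow{N}x_{s+1},\quad x_{s+1}\xrightarrow{R}x_s&&(s<t),\\
&x_s\xrightarrow{S_i}x_{c_i(s)},\quad x_s\xrightarrow{P}y_{\beta(s)}&&(s\le t),\\
&y_{j+1}\xrightarrow{R}y_j&&(j<m).
\end{aligned}
$$

**Lemma 4.2.** *In every model of $\mathcal T_M$ on $F_m$, the name $A$ is false at $y_m$.*

*Proof.* The point $x_0$ has no $R$-successor, and the initial tests hold there. By Lemma 3.3 and (1), it satisfies $Q_{q_0}$. For $s<t$, the guard and the tests of the transition taken by $M$ at time $s$ hold at $x_s$. By (2) and induction, each $x_s$ satisfies $Q_{q(s)}$. Now apply (3) at $x_t$. ∎

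*Proof of Theorem 4.1(1).* Suppose that $\mathcal U$ is a complete absorption of depth $m\le b$. On $F_m$, let $v(y_m)=\{A\}$, and let $v$ be empty elsewhere. We claim that $v$ is stable.

Let $A\sqsubseteq D\in\mathcal U$, and take any completion of $v$. Copy its valuation at $y_{m-i}$ to the point $i$ of the ray, for $0\le i\le m$, and extend it arbitrarily. The result is a model of $\mathcal T_M$, hence of $\mathcal U$, so $D$ holds at $0$. Each of $y_m,\dots,y_1$ has just one outgoing edge, an $R$-edge to the next point, and $D$ has depth at most $m$. Hence $D$ also holds at $y_m$, which proves the claim.

By Lemma 4.2, no completion of $v$ is a model. By Lemma 2.4, $\mathcal U$ is not finitely correct. ∎

For the second part we must deal with arbitrary frames. These may contain many faulty simulations of $M$ that share points, and a single colouring has to stop all of them. We will make a different point responsible for each, and then use the following standard fact.

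**Lemma 4.3.** *Let $Y\subseteq\Delta$, and let $p:Y\to\Delta$ have no fixed point. Every colouring of $\Delta\setminus Y$ with four colours extends to $\Delta$ so that $a$ and $p(a)$ have different colours for all $a\in Y$.*

*Proof.* By propositional compactness it suffices to satisfy the constraints of a finite set $Y_0\subseteq Y$. Colour $Y\setminus Y_0$ arbitrarily. Every non-empty $Z\subseteq Y_0$ has an element with at most one $p$-preimage in $Z$. So $Y_0$ can be enumerated in such a way that each element has at most one earlier preimage. Colour it in this order. Each $a$ must avoid at most two colours: that of its earlier preimage, and that of $p(a)$ if $p(a)$ is already coloured. ∎

*Proof of Theorem 4.1(2).* Define
$$G_0=\mathsf{Init}\to Q_{q_0},\qquad G_{j+1}=G_0\sqcap\forall R.G_j,\qquad D=C_{\mathcal T_M}\sqcap G_b\sqcap\forall P.G_b .$$
Let $\mathcal U_M$ consist of $B\sqsubseteq D$ and $\neg B\sqsubseteq D$ for every concept name $B$ in $\mathcal T_M$. It is equivalent to $\mathcal T_M$ and has the stated depth and size. Let $v$ be a $\mathcal U_M$-stable partial valuation on any frame. We construct a completion that is a model.

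A point without $R$-successors has *height $0$ over* itself. A point $y$ has *height $j+1$ over $z$* if it has exactly one $R$-successor, and that successor has height $j$ over $z$. A point determines $z$ and $j$ uniquely, if they exist.

Call $z$ *open* if it has no $R$-successor and $v$ does not force $G_0$ at $z$.

**Claim 1.** *Let $z$ be open, and let $y$ have height at most $b$ over $z$. Then $y$ and all its $P$-predecessors are unmarked.*

If one of these points were marked, $v$ would force $D$ there. It would then force $G_b$ at $y$, and so $G_0$ at $z$.

For each open $z$ at which the initial tests hold, we build a finite or infinite *trace* $x_0=z,x_1,\dots$ with the following properties for each of its indices $s$:

- (T1) if $s>0$, then $x_s\in N(x_{s-1})$ and $R(x_s)=\{x_{s-1}\}$;
- (T2) $S_i(x_s)=\{x_{c_i(s)}\}$ for $i=1,2$;
- (T3) $P(x_s)$ is non-empty, and all its elements have height $\beta(s)$ over $z$.

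The initial tests give these properties for $s=0$. Suppose that $x_0,\dots,x_t$ have been built, and let $\delta$ be the transition taken by $M$ at time $t$. By (T1) and (T2), $\delta$ is the only transition from $q(t)$ whose guard is true at $x_t$. Moreover,
$$x_{c_i(t+1)}\in\pi_i(x_t)\qquad(i=1,2).\tag{4}$$
In the case of an increment, (4) uses $c_i(t+1)\le t$.

If a test of $\delta$ fails at $x_t$, the trace ends. Otherwise $N(x_t)$ is non-empty, and we choose $x_{t+1}$ in it. The test $(NR,\varepsilon)$ gives (T1), and the tests $(NS_i,\pi_i)$ together with (4) give (T2). The test $(\lambda,P)$ shows that $P(x_t)$ is a singleton $\{y\}$ and that $P(x_{t+1})$ is non-empty. If $\delta$ does not beep, it gives $P(x_{t+1})=\{y\}$. If $\delta$ beeps, it shows that every element of $P(x_{t+1})$ has $y$ as its only $R$-successor. In both cases (T3) follows.

By (T1), $x_s$ has height $s$ over $z$. So a point occurs in at most one trace, and at most once in it. By (T3) and Claim 1, all trace points and all their $P$-successors are unmarked.

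Now consider the open points $z$ for which an initial test fails or the trace ends. For each of them select one failure: an initial test that fails at $z$, or a test of $\delta$ that fails at the last point $x_t$ of the trace.

**Claim 2.** *Some completion of $v$ makes the $\mathsf{Eq}$-concept of every selected test false at the point where it was selected.*

For the test $(\pi,\rho)$ selected for $z$, choose an end point $a_z$ of $\rho$ as follows:

- for an initial test, $a_z=z$;
- for $(NR,\varepsilon)$, $a_z=x_t$;
- for $(NS_i,\pi_i)$, $a_z=x_{c_i(t+1)}$, using (4);
- for $(\lambda,P)$, $a_z$ is any element of $P(x_t)$.

In each case $a_z$ is unmarked and has a height over $z$. Therefore different points $z$ have different points $a_z$. By Lemma 3.3, either the $\mathsf{Eq}$-concept is false anyway, or it suffices that $a_z$ differs in colour from one other point $p(a_z)$. Start with any completion, and recolour these points $a_z$ by Lemma 4.3. Since they are unmarked, the result is still a completion. This proves the claim.

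We change this completion at the unmarked points, keeping the colours. At each of them, make $A$ false, and make $Q_q$ true iff the point is the element $x_t$ of a trace and $q=q(t)$. It remains to check the axioms at each point $x$. If $x$ is marked, then $v$ forces $C_{\mathcal T_M}$ there. So let $x$ be unmarked.

*Axiom (1).* If $x$ is not open, then either it has an $R$-successor, so that $\mathsf{Init}$ is false, or $G_0$ is forced at $x$. If $x$ is open, then either it starts a trace and satisfies $Q_{q_0}$, or $\mathsf{Init}$ is false by Claim 2.

*Axioms (2).* If $x$ satisfies $Q_q$, then $x=x_t$ in some trace and $q=q(t)$. Among the transitions from $q$, only the one taken at time $t$ has a true guard. If the trace continues, then $x_{t+1}$ is the required $N$-successor. If it ends, then $\mathsf{Step}_\delta$ is false by Claim 2.

*Axioms (3).* If $x$ satisfies $Q_q$, then it is a trace point. Its $P$-successors are unmarked, so $A$ is false at them.

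Hence the completion is a model, and $\mathcal U_M$ is correct by Lemma 2.4. ∎

Five roles are more than we need.

**Lemma 4.4.** *There is a linear translation of $\mathcal T_M$ into a TBox $\mathcal T_M^\#$ with one role, again consisting of one fixed axiom and of inclusions with a concept name on the left, with the following properties. Every finitely correct complete absorption of $\mathcal T_M^\#$ has depth greater than $b(M)$. If $b(M)<\infty$, there is a correct one.*

*Proof.* Number the roles $r_1,\dots,r_5$, and let $E$ be a new role. Write $\exists E^i$ and $\forall E^i$ for $i$ nested quantifiers, and put $H_i=\exists E^i.\top\sqcap\forall E^{i+1}.\bot$ and $V=\exists E^6.\top$. The translation $\#$ fixes concept names, commutes with the Boolean operations, and has
$$(\exists r_i.C)^\#=\exists E.\big(\exists E.H_i\sqcap\exists E.(V\sqcap C^\#)\big).$$
A frame $F$ induces a frame $F^\flat$ on the same domain: $(x,y)$ is an $r_i$-edge iff $y$ satisfies $V$ and $xEuEy$ for some $u$ satisfying $\exists E.H_i$. Under any valuation, $C^\#$ has the same extension in $F$ as $C$ has in $F^\flat$. Thus models and stable partial valuations correspond, and $\mathcal U_M^\#$ is a correct complete absorption of $\mathcal T_M^\#$ when $b(M)<\infty$.

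For the lower bound, encode $F_m$ and the ray as follows. Replace each $r_i$-edge $(x,y)$ by edges $xEuEy$ and a tail $uEw_iEw_{i-1}\cdots Ew_0$, where $u,w_i,\dots,w_0$ are new. Every original point has an outgoing edge, so the original points and the points $u$ start infinite $E$-paths. They satisfy $V$ and none of the $H_i$. No tail point satisfies $V$, and $w_j$ satisfies $H_i$ iff $i=j$.

The induced frame is therefore the original one together with isolated points, and isolated points satisfy $\mathcal T_M$ under any valuation. So every interpretation on the encoded ray is a model of $\mathcal T_M^\#$, and Lemma 4.2 holds for the encoded $F_m$. Up to depth $m$, the encoded frames look the same from $y_m$ and from $0$. The proof of Theorem 4.1(1) now applies. ∎

We need two classical facts. First, a two-counter machine can simulate any given algorithm, and can be constructed effectively from it [Min67]. Inserting beeps in the simulation turns any algorithm that emits signals into a machine that beeps equally often. Second, deciding whether a recursively enumerable set is finite is $\Sigma^0_2$-complete, and so cannot be done with an oracle for the halting problem [Soa87]. Together they show that "$b(M)<\infty$" is $\Sigma^0_2$-complete.

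**Theorem 4.5.** *Let $h:\mathbb N\to\mathbb N$ be computable, possibly with an oracle for the halting problem. There is an $\mathcal{ALC}$ TBox $\mathcal T$ that has a correct complete absorption, but no finitely correct complete absorption of depth at most $h(\|\mathcal T\|)$. It can be chosen to use one role, and to consist of one fixed axiom and of inclusions with a concept name on the left.*

*Proof.* Suppose that no $\mathcal T_M^\#$ has this property. By Lemma 4.4, $b(M)$ is then finite iff $b(M)<h(\|\mathcal T_M^\#\|)$. With the oracle we can compute this bound and decide whether $M$ ever beeps that often. This contradicts $\Sigma^0_2$-completeness. ∎

With functional roles, an absorption that is too shallow accepts an inconsistent set of assertions about individuals (an ABox).

**Corollary 4.6.** *Theorem 4.1 also holds if the five roles are required to be functional. In that setting, for every complete absorption of $\mathcal T_M$ of depth at most $b(M)$, there is an ABox that is inconsistent with $\mathcal T_M$ but whose assertions all occur in a finite unfolded witness.*

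*Proof.* The upper bound was proved for all frames, and the lower bound used only $F_m$ and the ray, which are functional. Take the edges of $F_m$ as role assertions. Assert $A$ of $y_m$, and, for each of the five roles $r$, assert $\forall r.\bot$ of each point that has no $r$-successor. The witness that Lemma 2.4 associates with $v$ in the proof of Theorem 4.1(1) contains these assertions.

In a model of this ABox with functional roles, the successors of each individual along the five roles are exactly the asserted ones. A common model of the ABox and $\mathcal T_M$ would therefore pull back to a model on $F_m$ with $A$ true at $y_m$. This contradicts Lemma 4.2. ∎

For finite witnesses, our machines account for the whole blow-up. Let $\sigma(\mathcal T)$ be the least size of a finitely correct complete absorption of $\mathcal T$, or $\infty$ if there is none. Put
$$
\begin{aligned}
\mathit{abs}(n)&=\max\{\sigma(\mathcal T)\mid \|\mathcal T\|\le n,\ \sigma(\mathcal T)<\infty\},\\
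\mathit{beep}(n)&=\max\{b(M)\mid M\text{ has at most $n$ states},\ b(M)<\infty\}.
\end{aligned}
$$
Up to renaming, both maxima range over finite sets.

**Theorem 4.7.** *There are a constant $c$ and a computable function $g$ such that, for all $n\ge1$,*
$$\mathit{beep}(n)<\mathit{abs}(cn)\qquad\text{and}\qquad \mathit{abs}(n)\le\mathit{beep}(g(n)).$$
*Deciding whether an $\mathcal{ALC}$ TBox has a finitely correct complete absorption is $\Sigma^0_2$-complete.*

*Proof.* The first inequality and hardness follow from Theorem 4.1. For the rest, it suffices to compute from $\mathcal T$ a machine with exactly $\sigma(\mathcal T)$ beeps.

Equivalence of $\mathcal{ALC}$ TBoxes is decidable. So, for each $s$, we can list the finitely many complete absorptions of size at most $s$, up to renaming of symbols outside $\mathcal T$. If one of them is not finitely correct, a search will find a finite frame and a stable partial valuation that has no model among its completions. These conditions can be checked because only finitely many names matter.

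For $s=0,1,2,\dots$, the machine searches until it has refuted every listed absorption of size at most $s$, and then beeps. It completes stage $s$ iff $s<\sigma(\mathcal T)$. ∎

## 5 SMALL ABSORPTIONS

We now change the setting in three ways, each of which removes the blow-up. By adding a tautology, we may assume that some concept name occurs in $C_{\mathcal T}$ outside all quantifiers.

The point $y_m$ has to look a long way because it cannot follow its incoming $P$-edge backwards. Inverse roles allow this, and their use for moving a trigger is well known [HW06, DHW07]. Applied to every occurrence of every name, this device absorbs whatever can be absorbed. The proof is the autarky argument of propositional logic [MS85].

**Theorem 5.1.** *Consider $\mathcal{ALCI}$ or $\mathcal{ALCIQ}$ over any fixed class of admissible frames, such as those of a $\mathcal{SHIQ}$ role hierarchy. A TBox $\mathcal T$ has a correct complete absorption iff every admissible frame carries a model of $\mathcal T$. In that case, one of size $O(\|\mathcal T\|^2)$ can be computed in polynomial time.*

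*Proof.* Lemma 2.4 holds for these logics with the same proof. The empty partial valuation is always stable, so the condition is necessary.

Conversely, consider each occurrence of a name $B$ in $C_{\mathcal T}$. Let $r_1,\dots,r_j$ be the roles of the restrictions that enclose it, outermost first. Put into $\mathcal U$ the axioms
$$\ell\sqsubseteq\forall r_j^-.\cdots\forall r_1^-.C_{\mathcal T}\qquad(\ell\in\{B,\neg B\}).$$
They follow from $\mathcal T$, and those with $j=0$ imply $\mathcal T$.

Let $v$ be stable. Take a model of $\mathcal T$ on its frame, and overwrite it with the literals of $v$. The truth of $C_{\mathcal T}$ at $x$ depends only on the frame and, for each occurrence of a name $B$, on the values of $B$ at the ends of the corresponding paths from $x$. If $v$ fixes none of these values, then $C_{\mathcal T}$ is still true at $x$. If it fixes one, then stability forces $C_{\mathcal T}$ at $x$. ∎

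This applies to every $\mathcal T_M$. On any frame, we obtain a model by making all $Q_q$ true and $A$ false everywhere.

Next we return to $\mathcal{ALC}$ and consider trees. These may be infinite, their edges point away from the root, and each edge carries one role.

Let $\Gamma$ be the set of subconcepts of $C_{\mathcal T}$. The *type* of a point is the set of members of $\Gamma$ that it satisfies. A type is *good* if it occurs in a model of $\mathcal T$. The type of a point is determined by its valuation $\alpha$ and the family $Y=(Y_r)_r$ of the sets of types of its $r$-successors. We denote it by $\mathrm{tp}(\alpha,Y)$. The following condition is analogous to Ghilardi's extension property in modal unification [Ghi00].

> (E) For every family $Y$ of possibly empty sets of good types, there is $\alpha$ with $C_{\mathcal T}\in\mathrm{tp}(\alpha,Y)$.

The resulting type is good, as we see by attaching a new root to a disjoint union of models.

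**Theorem 5.2.** *An $\mathcal{ALC}$ TBox has a complete absorption that is correct on trees iff it satisfies (E). This can be decided in exponential time. If (E) holds, such an absorption can be computed in exponential time.*

*Proof.* Suppose that such an absorption exists. Given $Y$, attach a new root to tree models that realise the types in $Y$. Let $v$ be empty at the root and describe these models completely below it. Then $v$ is stable, and a completion that is a model supplies $\alpha$.

Conversely, assume (E). Let $D$ be the disjunction of the descriptions of the good types. Let $\mathcal U$ contain $\ell\sqsubseteq D$ for each literal $\ell$ over the names of $\mathcal T$. Then $\mathcal U$ is equivalent to $\mathcal T$. Let $v$ be stable on a tree, and let $\Theta_0(x)$ be the set of good types that $x$ takes in completions of $v$.

**Claim 1.** *Every $\Theta_0(x)$ is non-empty.*

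We show by induction on $j$ that, for every $x$, some completion agrees at $x$ with some good type on the members of $\Gamma$ of depth less than $j$. For $j=0$ we only need a good type, and (E) provides one from the empty family. In the induction step, any completion will do if $x$ is marked. Otherwise choose a completion and a good type for each child by the induction hypothesis. Combine the completions on the disjoint subtrees, and give $x$ the valuation that (E) provides for the chosen types. Taking $j$ greater than the depth of $C_{\mathcal T}$ proves the claim.

**Claim 2.** *For any choice of types $\tau_y\in\Theta_0(y)$ for the children $y$ of $x$, some valuation consistent with $v(x)$ gives $x$ a type in $\Theta_0(x)$.*

Again combine completions on the subtrees. If $x$ is marked, any valuation consistent with $v(x)$ works, since $D$ is forced. Otherwise use (E).

Let $\Theta_{\xi+1}(x)$ consist of the types in $\Theta_0(x)$ that result from a valuation consistent with $v(x)$ and some choice of types $\tau_y\in\Theta_\xi(y)$. At limit ordinals take intersections. These sets decrease as $\xi$ grows. They stay non-empty, by Claim 2 at successor stages and by finiteness at limits.

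Once the sets have stabilised, we can choose types and valuations from the root downwards. By induction on concepts, the chosen types are the actual types in the resulting completion. They are all good, so this completion is a model.

The good types can be computed in exponential time, since $\mathcal{ALC}$ satisfiability with respect to a TBox is in ExpTime [Sch91]. The type $\mathrm{tp}(\alpha,Y)$ depends on $Y$ only through the set $Z$ of existential restrictions in $\Gamma$ that $Y$ makes true. A given $Z$ arises from some family of good types iff it arises from the largest such family that makes no restriction outside $Z$ true. So (E) can be checked by trying all $Z$ and all $\alpha$. ∎

Finally, we relax equivalence by admitting an auxiliary name, as later absorption procedures do [HW06, SGL14].

**Theorem 5.3.** *If an $\mathcal{ALC}$ TBox $\mathcal T$ has a correct complete absorption and $X$ is a new concept name, then $\mathcal T\cup\{\top\sqsubseteq X\}$ has one of size $O(\|\mathcal T\|)$.*

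*Proof.* Take the axioms
$$\ell\sqsubseteq X,\qquad\neg X\sqsubseteq X,\qquad X\sqsubseteq C_{\mathcal T},\qquad X\sqsubseteq\forall r.X,$$
where $\ell$ ranges over the literals over the names of $\mathcal T$, and $r$ over its roles. They are equivalent to $\mathcal T\cup\{\top\sqsubseteq X\}$.

Let $v$ be stable for them. We may assume that all other roles are empty. No $v(x)$ contains $\neg X$. The set $W=\{x\mid X\in v(x)\}$ is closed under successors and contains all points marked with respect to $\mathcal T$, and $C_{\mathcal T}$ is forced throughout $W$.

Extend $v$ to a total valuation on $W$, and erase it elsewhere. The result is stable for every complete absorption of $\mathcal T$, because $W$ is empty or carries a model. So it has a completion that is a model of $\mathcal T$. In this model make $X$ true everywhere, and adjust the other names outside $\mathcal T$ to agree with $v$. ∎

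This absorption is hardly lazy. One literal causes the entire TBox to be added at every point reachable from it. For $\mathcal T_M$ this happens all along the ray, although every interpretation on the ray is a model. The next theorem shows that auxiliary names cannot avoid both this behaviour and the blow-up.

Say that an unfoldable TBox $\mathcal U$ *comes to rest* if some $\mathcal U$-stable partial valuation $v$ on the ray has $A\in v(0)$ and is empty at all but finitely many points. Every complete absorption of $\mathcal T_M$ comes to rest, since the single literal $A$ at $0$ is stable.

**Theorem 5.4.** *Let $\mathcal U$ be an unfoldable $\mathcal{ALC}$ TBox over any signature, of depth $k$ and with $n$ concept names, counting $A$. Suppose that $\mathcal U$ comes to rest, and that a model of $\mathcal T_M$ stems from every finite witness unfolded for $\mathcal U$. Then*
$$b(M)<3^{n(k+1)}+k .$$

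*Proof.* Choose $v$ on the ray as in the definition, using only these $n$ names, so that the last point $e$ with $v(e)\ne\emptyset$ is as small as possible. Stability at $i$ depends only on the window $v(i),\dots,v(i+k)$.

Suppose that the windows at $i<j\le e$ are equal, and delete the positions $i,\dots,j-1$. Every window of the new sequence is a window of the old one, and the first entry is unchanged. This contradicts the choice of $e$. Hence $e<3^{n(k+1)}$.

Suppose now that $m=e+k\le b(M)$. On $F_m$, assign $v(i)$ to $y_{m-i}$ for $i\le e$, and assign nothing elsewhere. Up to depth $k$, each of these points sees what $i$ sees on the ray. So this partial valuation is stable, and it gives a finite unfolded witness as in Lemma 2.4. It makes $A$ true at $y_m$, which contradicts Lemma 4.2. ∎

As in Theorem 4.5, it follows that the least size of such a $\mathcal U$, for machines with $b(M)<\infty$, has no bound in $\|\mathcal T_M\|$ that is computable from the halting problem.

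## 6 OPTIMAL ABSORPTIONS REVISITED

Horrocks and Tobies argued from experiments that counting the remaining general axioms is too crude a measure of an absorption. Our results give a further reason. Under any criterion that prefers complete absorptions to incomplete ones, optimal correct absorptions of $\mathcal{ALC}$ TBoxes cannot be computed, even with an oracle for the halting problem. Nor would it help to be told that a complete one exists, since removing one fixed axiom from the general part can increase the size beyond any such bound. With inverse roles, or for tree witnesses, Theorems 5.1 and 5.2 find a complete absorption whenever there is one, and the order of the axioms plays no part.

The lower bound concerns witnesses as defined in [HT00], which need not decide a name whose value is irrelevant. A calculus that must branch on tautologies such as $\forall R.(A\sqcup\neg A)$ can use them to spread a trigger, much as $X$ is spread in Theorem 5.3. We do not claim Theorem 4.1 for correctness restricted to the witnesses of such a calculus.

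We leave two questions open. The matching upper bound in Theorem 4.7 is for finite witnesses, and the growth may be faster when infinite witnesses count. We also do not know whether the exponential size in Theorem 5.2 is necessary.
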